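\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ol}{\tilde{\mathcal O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Score}{\operatorname{Score}}
\newcommand{\Loss}{\operatorname{Loss}}

\title{Contextual Dynamic Pricing with Hidden Customer Segments:\\ The Optimal Regret Exponent Is $5/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When valuations are a linear function of the context plus noise of unknown distribution, a seller can price with regret $\Ol(T^{2/3})$, the same as without contexts. This relies on all customers sharing one demand curve up to a shift. We study a market made of $K$ unobserved segments, each with its own unknown size, linear valuation and noise distribution, so that the shape of the demand changes with the context. We give an algorithm with regret $\Ol(K^{5/7}d^{4/7}T^{5/7})$ for any fixed sequence of $d$-dimensional contexts. It needs no regularity of the noise and no separation between segments. We also show that no smaller exponent holds in all dimensions. For every $\eta>0$ there is a fixed dimension in which three segments with Lipschitz noise and i.i.d.\ contexts force regret $T^{5/7-\eta}$. The algorithm tests candidate valuation models with fewer samples than are needed to fit them. The lower bound hides the best price using Behrend's sphere construction.
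\end{abstract}

\section{Introduction}
A seller who posts prices learns only whether each customer bought. If every sale has its own description, or context, she may never face the same demand curve twice, and must transfer what she learns from one context to another. The standard model makes this possible by writing the valuation as $x^\top\theta+\xi$, with noise $\xi$ independent of the context $x$. Tullii, Gaucher, Merlis and Perchet \cite{TGMP} showed that in this model contexts do not change the regret exponent. Their algorithm, VAPE, estimates $\theta$ and pools all observations on a single demand curve. Its regret is $\Ol(T^{2/3})$. They end by asking what happens when the noise distribution depends on the context.

A common cause of such dependence is a market with several kinds of customers, who value the same features differently and whom the seller cannot tell apart. Latent segments of this kind are a standard tool in marketing \cite{KR}. We assume that each segment follows the model of \cite{TGMP}, with its own parameter and its own noise. We find that contexts then make the problem strictly harder, and we determine the new exponent.

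\subsection{Related Work}
Without contexts, the optimal regret is of order $T^{2/3}$ \cite{KL}. For a single segment with unknown noise, Xu and Wang \cite{XW22} proved an upper bound $\Ol(T^{3/4})$ and a lower bound with exponent $2/3$. The gap was closed for Lipschitz noise in \cite{TGMP}, and for arbitrary bounded noise with well-conditioned i.i.d.\ contexts in \cite{XW26}. Other works treat general valuation classes \cite{GYZ}, smoother noise \cite{FGY,GZMZ}, or a context-dependent scale \cite{XW24}. All of them keep a single demand shape. (An exponent $5/7$ also appears in \cite{FGY}, as a suboptimal rate for one segment with smooth noise.)

Heterogeneous buyers have been studied when each type has a deterministic valuation \cite{CCP,LNOPZ}. In particular, Lykouris et al.\ \cite{LNOPZ} obtain regret $\Ol(K\sqrt{dT})$ for $K$ linear types. We know of no work on hidden segments with unknown noise distributions. General methods, such as policy discretization \cite{XW22} or reduction to regression \cite{FR}, give $\Ol(T^{3/4})$. Table~\ref{tab} summarizes these rates.

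\begin{table}[t]
\centering
\caption{Dependence of the regret on $T$ for linear valuations.}\label{tab}
\begin{tabular}{|l|l|l|}\hline
Model & Noise & Regret\\\hline
One segment & Unknown, Lipschitz & $\Ol(T^{2/3})$ \cite{TGMP}\\
 & Unknown, bounded (i.i.d.\ contexts) & $\Ol(T^{2/3})$ \cite{XW26}\\\hline
$K$ segments & None & $\Ol(T^{1/2})$ \cite{LNOPZ}\\
 & Unknown, bounded & $\Ol(T^{3/4})$ by the methods of \cite{XW22,FR}\\
 & Unknown, arbitrary & $\Ol(T^{5/7})$ \textbf{[Theorem \ref{thm:up}]}\\
 & Unknown, Lipschitz; $K\ge3$, $d\ge d_0(\eta)$ & $\Omega(T^{5/7-\eta})$ \textbf{[Theorem \ref{thm:low}]}\\\hline
\end{tabular}
\end{table}

We rely on the fact that detecting a signal in dimension $n$ takes about $\sqrt n$ samples, while estimating it takes $n$. This is classical in nonparametric testing \cite{IS}. It was used to estimate regression error in \cite{KV}, and to choose among nested linear bandit models in \cite{FKL}. We also borrow action smoothing \cite{KLSZ}, independent elimination levels \cite{Auer,CLRS}, leverage-based weights \cite{HZZG} and robust importance weighting \cite{CJK}. The lower bound uses Behrend's lattice spheres \cite{Beh}, and moment matching as in mixture estimation \cite{WY}.

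\subsection{Outline and Contributions}
\begin{itemize}
\item For any number of segments and any noise distributions, we obtain regret $\Ol(K^{5/7}d^{4/7}T^{5/7})$. The segments need not be identifiable.
\item We prove that $5/7$ is the best exponent valid in all dimensions. Three segments suffice when prices are confined to an interval. With a larger fixed number of segments, the bound also holds for bounded valuations and unrestricted prices, as in \cite{TGMP}.
\item The upper bound follows from a general result on bandits with $A$ arms and $N$ candidate feature maps of dimension $n$, one of which is correct. For $n\le A$ and $N$ polynomial in $T$, we improve the regret from $\Ol(\sqrt{AnT})$ \cite{FR,MTAAG} to $\Ol(n^{1/4}\sqrt{AT})$.
\end{itemize}
Section~\ref{sec:prelim} gives the model and explains the exponent. Section~\ref{sec:algo} presents the general algorithm, which Section~\ref{sec:up} applies to pricing. Section~\ref{sec:low} states the lower bound. Complete proofs are in the appendices.

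\section{Preliminaries}\label{sec:prelim}
\subsection{Model and Notations}
In round $t\le T$ the seller sees $x_t\in\R^d$ and posts $p_t\in[0,1]$. The customer belongs to segment $J_t=j\in\{1,\dots,K\}$ with probability $w_j$, and has valuation
\[
y_t=x_t^\top\theta_{J_t}+\xi_t,\qquad \PP(\xi_t\ge u\mid J_t=j)=S_j(u).
\]
The pairs $(J_t,\xi_t)$ are i.i.d. The seller observes only $o_t=\mathbf 1\{p_t\le y_t\}$ and earns $p_to_t$. She knows none of the weights $w_j$, slopes $\theta_j$ or survival functions $S_j$. The demand, the revenue and the expected regret are
\[
D(x,p)=\sum_{j=1}^Kw_jS_j(p-x^\top\theta_j),\quad \pi(x,p)=pD(x,p),\quad
R_T=\E\sum_{t=1}^T\Big(\sup_{p\in[0,1]}\pi(x_t,p)-\pi(x_t,p_t)\Big).
\]
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[u]_h$ for the coordinatewise clipping of $u$ to $[-h,h]$. The constant $C$ may change from line to line, and $\Ol$ hides powers of $\log T$. We assume $T\ge3$.

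\subsection{Assumptions}
\begin{assumption}\label{as:main}
The context sequence is independent of the customers and of the seller's randomization. Moreover $\|x_t\|\le1$ and $\|\theta_j\|\le B_\theta$. The seller knows $T$, $B_\theta$ and $K$.
\end{assumption}
Weights may vanish, so an upper bound on the number of segments is enough. The noise may be unbounded and may have atoms. The contexts can be any fixed sequence but, unlike in \cite{TGMP}, they may not react to past sales.

\subsection{Information Sharing with Hidden Segments}
Uniform prices estimate the mean valuation, which now reveals only $\sum_jw_j\theta_j$. After subtracting this mean, the law of the valuation still depends on $x$, so observations cannot be pooled as in VAPE. Nor can the slopes always be estimated first, because very different slopes can give almost the same demand.

The following heuristic count explains the rates. To price within $\epsilon$, we need $A\approx1/\epsilon$ prices and $n\approx1/\epsilon$ parameters for the noise distributions. With known slopes, the seller knows which prices are poorly estimated, and learns in $n/\epsilon^2$ rounds. With unknown slopes, she can explore all plausible prices equally and fit the whole model, which takes $An/\epsilon^2$ rounds. Setting these counts equal to $T$ gives regrets $T\epsilon=T^{2/3}$ and $T^{3/4}$.

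However, rejecting wrong slopes is only a testing problem. It should take $A\sqrt n/\epsilon^2=\epsilon^{-7/2}$ rounds, which gives $T^{5/7}$. We show that this cost is both achievable and unavoidable.

\section{Algorithmic Approach}\label{sec:algo}
We first solve a general bandit problem with $A\le T$ arms and a set $\cM$ of $N$ models. In round $t$, arm $a$ gives a reward in $[0,1]$ with mean $\mu_t(a)$, independently of the past. For each $m\in\cM$, the learner sees a matrix $\Phi_t^m\in\R^{A\times n}$ whose rows $\phi^m_t(a)$ have norm at most $1$.

\begin{assumption}\label{as:lin}
The features and reward distributions are fixed in advance. For some $m^*\in\cM$ and $\|v^*\|\le T^2$, we have $\|\Phi^{m^*}_tv^*-\mu_t\|_\infty\le1/T$ for all $t$.
\end{assumption}
Throughout, we set
\begin{equation}\label{eq:par}
h=24\sqrt{n\log T},\qquad L=\max\{\log(NT^3),\,h/\sqrt A\},\qquad \Gamma=AhL^2 .
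\end{equation}

\subsection{Outline of the Algorithm}
The main component is an estimator with a query rate $\rho\le1/2$. It receives a fixed sequence of at most $T$ rounds, each with a set $\cA_t$ of active arms. It must estimate all their means while playing only occasionally. In describing it, we restrict $\mu_t$ and $\Phi^m_t$ to $\cA_t$, and put
\[
\sigma^2=A/\rho,\qquad \tau=\frac{h}{L\sigma^2}\le1,\qquad \Lambda=\sigma^2hL .
\]
In each round, each active arm is chosen for a \emph{uniform query} with probability $\sigma^{-2}$. The vector $Y_t\in\R^{\cA_t}$ equals $\sigma^2$ times the reward at that arm, and zero elsewhere. If there is no uniform query, $Y_t=0$. The $Y_t$ are independent and $\E Y_t=\mu_t$.

\textbf{A pilot estimate.} Take as experts the functions $\Phi^m_tv$, clipped to $[0,1]$, with $m\in\cM$ and $v$ in a minimal $(1/T)$-net of the ball of radius $T^2$. Let $c_t$ be their exponentially weighted average, with learning rate $1/2$, for the square loss on all past queries.

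\textbf{One linear predictor per model.} Fix $m$ and drop it from the notation. Starting from $V_1=T^{-4}I$, define
\[
\ell_t(a)=\phi_t(a)^\top V_t^{-1}\phi_t(a),\quad \ell_t=\sum_{a\in\cA_t}\ell_t(a),\quad \omega_t=\min\{1,\tau/\ell_t\},\quad V_{t+1}=V_t+\omega_t\Phi_t^\top\Phi_t .
\]
Round $t$ is \emph{regular} for $m$ if $\ell_t\le\tau$. The predictor and its bias are
\[
f_t=\sum_{s<t}G_{ts}Y_s,\qquad G_{ts}=\omega_s\Phi_tV_t^{-1}\Phi_s^\top,\qquad b_t=\E f_t-\mu_t .
\]
We set $G_{ts}=0$ for $s\ge t$. The matrices $G_{ts}$ and the regular rounds are deterministic. We also use the truncated predictor
\[
\tilde f_t(a)=\sum_{s<t}\big[(G_{ts}Y_s)(a)\big]_{\sigma\sqrt{\ell_t(a)/L}} .
\]

\textbf{Testing the bias.} Even for the true model, the total variance of $f_t$ can be of order $\sigma^2n$. We want to detect a total squared bias of order $\sigma^2\sqrt n$, so we subtract an estimate of the variance from the loss. For a set $\cT$ of past regular rounds, let $G=(G_{ts})_{t\in\cT,\,s}$ and let $G_s$ be its $s$-th block column. Define $\Score(m,\cT)=\Loss-\widehat V$, where
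\[
\Loss=\sum_{t\in\cT}\big(\|f_t\|^2-2\langle[f_t]_h,Y_t\rangle\big),\qquad \widehat V=\sum_s\|G_s(Y_s-c_s)\|^2 .
\]
Two models are compared on the set $\cT_t(m,m')$ of rounds before $t$ that are regular for both. A model that survives has small bias. Its variance is large only on a few arms, which it can identify, and we query these arms more often. This is Algorithm~\ref{alg:est}, where $C_1$ is a large absolute constant.

\begin{algorithm}[t]
\caption{Estimation by bias testing, with rate $\rho$}\label{alg:est}
\begin{algorithmic}[1]
\For{each round $t$ received, starting from $\cM_0=\cM$}
\State Obtain $\cM_t$ from $\cM_{t-1}$ by removing every $m$ such that, for some $m'\in\cM$,
\Statex \qquad\qquad $\Score(m,\cT_t(m,m'))-\Score(m',\cT_t(m,m'))>C_1\Lambda$.
\State Draw $m_t$ uniformly from $\cM_t$ (from $\cM$ if $\cM_t$ is empty).
\State Let $\mathcal U_t$ be the $\min\{\lceil h\rceil,|\cA_t|\}$ active arms with the largest $\ell^{m_t}_t(a)$.
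\State Set $\hat\mu_t=c_t$ on $\mathcal U_t$, and $\hat\mu_t=\tilde f_t^{m_t}$ clipped to $[0,1]$ elsewhere.
\State Make at most one query: a uniform query of each $a\in\cA_t$ with probability $\rho/A$,
\Statex \qquad or a targeted query of each $a\in\mathcal U_t$ with probability $\rho/\lceil h\rceil$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Elimination.} Algorithm~\ref{alg:main} stacks copies of this estimator. Later copies query more often, but only among arms that earlier copies found nearly optimal. Each copy uses only its own queries.

\begin{algorithm}[t]
\caption{Elimination with tested models}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\gamma=\sqrt{\Gamma/T}$ and let $\bar k$ be the number of integers $k\ge0$ with $2^k\gamma\le1/2$.
\State For $0\le k<\bar k$, start a copy of Algorithm~\ref{alg:est} with rate $\rho_k=2^k\gamma$.
\For{$t=1,\dots,T$, starting from the set $\cA^0$ of all arms}
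\For{$k=0,\dots,\bar k-1$}
\State Give the round to copy $k$ with active set $\cA^k$. If it queries an arm, play it and end the round.
\State Otherwise, using its estimate $\hat\mu$, set $\cA^{k+1}=\{a\in\cA^k:\hat\mu(a)\ge\max_{\cA^k}\hat\mu-2^{-k}\}$.
\EndFor
\State If no copy made a query, play any arm of $\cA^{\bar k}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A First Bound on the Regret}
\begin{proposition}\label{prop:est}
Under Assumption~\ref{as:lin}, Algorithm~\ref{alg:est} satisfies $\E\sum_t\|\hat\mu_t-\mu_t\|_\infty^2\le C\Gamma/\rho$.
\end{proposition}
\begin{theorem}\label{thm:sel}
Under Assumption~\ref{as:lin}, the expected regret of Algorithm~\ref{alg:main} against the best arm of each round is at most $C\sqrt{\Gamma T}\log T$, for an absolute constant $C$.
\end{theorem}
\begin{proof}[Sketch of proof (see Appendix~\ref{app:sel})]
The difference of two scores estimates the difference of the squared biases, up to half their sum plus $C\Lambda$. So the true model survives, and every survivor has squared bias $O(\Lambda)$ on the rounds where it is compared with the true model. Outside its $\lceil h\rceil$ most uncertain arms, its variance is also small. On those few arms, the targeted queries make the pilot accurate. Drawing a survivor uniformly costs a factor $1+\log N$. Each level then loses $O(\gamma T)$ to queries and $O(\Gamma/\gamma)$ to estimation errors.
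\end{proof}

\section{Pricing with Hidden Segments}\label{sec:up}
For given slopes, the demand is linear in the functions $w_jS_j$. Discretizing them at scale $\epsilon$ leaves an error of order $\epsilon$ even for Lipschitz noise, which is far larger than our test tolerates. We remove this error by randomizing the price, which smooths all $K$ segments at once, whatever their slopes.

Let $\epsilon=1/A$ and $\nu=\lceil\log_2(2T)\rceil$. The arms are $a\in\{\epsilon,2\epsilon,\dots,1\}$. To play arm $a$, post $a-\epsilon Z_t$, where $Z_t$ is the average of $\nu$ fresh uniform variables on $[0,1]$, and record the reward $ao_t$. The models are the $K$-tuples of slopes from a fine net. The features of a model are piecewise polynomials in each $a-x_t^\top\theta_j$, specified in Appendix~\ref{app:up}.

\begin{theorem}\label{thm:up}
Under Assumption~\ref{as:main}, Algorithm~\ref{alg:main} with these arms and models, and with $A=\lceil(T^2/(K^5d^4))^{1/7}\rceil$, has regret
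\[
R_T\le C_{B_\theta}\,K^{5/7}d^{4/7}\,T^{5/7}(\log T)^{5/2},
\]
where $C_{B_\theta}$ depends only on $B_\theta$.
\end{theorem}
\begin{proof}[Sketch of proof (see Appendix~\ref{app:up})]
After smoothing, each $S_j$ is within $1/(2T)$ of a polynomial of degree $\nu-1$ on every interval of length $\epsilon/12$. So Assumption~\ref{as:lin} holds with $n=\Ol(KA)$ and $\log N=\Ol(Kd)$. Lowering a price by $\epsilon$ loses at most $\epsilon$ in revenue. It remains to balance $T/A$ against $\sqrt{\Gamma T}=\Ol(K^{5/4}dA^{3/4}\sqrt T)$.
\end{proof}
Linearity is used only to bound the size of the net. The theorem therefore extends to any bounded class of valuation functions whose sup-norm metric entropy at scale $\delta$ is $O(d\log(1/\delta))$.

\section{Lower Bound}\label{sec:low}
\begin{theorem}\label{thm:low}
For every $\eta>0$ there are integers $d_0$, $K_0$ and $T_0$ with the following property. For $d\ge d_0$ and $T\ge T_0$, there is a distribution on the unit ball of $\R^d$ such that, with contexts drawn i.i.d.\ from it:
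\begin{enumerate}
\item[(a)] If $K\ge3$, every policy has $R_T\ge T^{5/7-\eta}$ on some instance in which $\|\theta_j\|\le1$ and each noise is supported in $[-1,2]$ and has a $3$-Lipschitz c.d.f.
\item[(b)] If $K\ge K_0$, the same holds when the policy and the benchmark may use all real prices.
\end{enumerate}
\end{theorem}
Adding a constant coordinate to the contexts lets us center each noise. Every segment in (b) then satisfies the assumptions of \cite{TGMP}. Theorem~\ref{thm:up} covers this setting after rescaling, since negative prices and prices above the largest valuation are useless.

\begin{proof}[Sketch of proof (see Appendix~\ref{app:low})]
We build a revenue curve with nearly $1/\epsilon$ optimal prices and pick one in secret. A hidden segment raises or lowers the revenue there by about $\epsilon$, according to one of nearly $1/\epsilon$ random signs stored in its noise distribution. Its unknown slope acts as a hash function that decides which sign a context uses. Recognizing the secret price then takes about $\sqrt{1/\epsilon}\,/\epsilon^2$ visits, and trying all candidates takes $\epsilon^{-7/2}$ rounds.

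The difficulty is that all the other signs also affect the demand, at other prices. They must stay away from the other optimal prices under every shift. To arrange this, we read a price as a vector of digits. The optimal prices lie on a sphere, and the signs lie on its tangent hyperplane at the secret price. The contexts slide this hyperplane along itself, so it always meets the sphere at that one point. Repeating the construction at several scales makes every price costly in proportion to its chance of being informative.
\end{proof}
The exponent comes from the interaction of the two unknowns. Suppose we use the reduction of Section~\ref{sec:up}. If the slopes are known, it gives one linear bandit, and \cite{CLRS} yields $\Ol(T^{2/3})$. If the weights and noises are known, it gives a finite class of reward functions, and \cite{FR} yields $\Ol(T^{2/3})$.

\section{Conclusions}
Hidden segments raise the regret exponent of contextual pricing from $2/3$ to $5/7$. Information can still be shared across contexts, but the seller must first test how to share it, and this test determines the rate.

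Several questions remain. We do not determine the exponent for $K=2$, in a given small dimension, or for small $K\ge2$ with bounded valuations and unrestricted prices. We do not claim that the powers of $K$ and $d$ are optimal. The algorithm enumerates its models and experts, so it is not computationally efficient. Finally, its analysis does not cover contexts that react to past sales.

{\small
\begin{thebibliography}{99}
\bibitem{Auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem{Beh} F. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{PNAS}, 1946.
\bibitem{BLLRS} A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. \emph{AISTATS}, 2011.
\bibitem{CJK} R. Camilleri, K. Jamieson, J. Katz-Samuels. High-dimensional experimental design and kernel bandits. \emph{ICML}, 2021.
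\bibitem{CCP} N. Cesa-Bianchi, T. Cesari, V. Perchet. Dynamic pricing with finitely many unknown valuations. \emph{ALT}, 2019.
\bibitem{CL} N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CLRS} W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
\bibitem{FGY} J. Fan, Y. Guo, M. Yu. Policy optimization using semiparametric models for dynamic pricing. \emph{JASA}, 2024.
\bibitem{FKL} D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. \emph{NeurIPS}, 2019.
\bibitem{FR} D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a, J. Zinn. Exponential and moment inequalities for U-statistics. \emph{High Dimensional Probability II}, 2000.
\bibitem{GYZ} X. Gong, W. You, J. Zhang. Minimax optimality in contextual dynamic pricing with general valuation models. arXiv:2406.17184.
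\bibitem{GZMZ} X. Gong, Z. Zhang, Z. Miao, J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.
\bibitem{HZZG} J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
\bibitem{HR} C. Houdr\'e, P. Reynaud-Bouret. Exponential inequalities, with constants, for U-statistics of order two. \emph{Stochastic Inequalities and Applications}, 2003.
\bibitem{IS} Yu. Ingster, I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem{KR} W. Kamakura, G. Russell. A probabilistic choice model for market segmentation and elasticity structure. \emph{J. Marketing Research}, 1989.
\bibitem{KL} R. Kleinberg, T. Leighton. The value of knowing a demand curve. \emph{FOCS}, 2003.
\bibitem{KV} W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
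\bibitem{KLSZ} A. Krishnamurthy, J. Langford, A. Slivkins, C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. \emph{JMLR}, 2020.
\bibitem{LNOPZ} T. Lykouris, S. Nietert, P. Okoroafor, C. Podimata, J. Zimmert. Contextual dynamic pricing with heterogeneous buyers. \emph{NeurIPS}, 2025.
\bibitem{MTAAG} A. Moradipari, B. Turan, Y. Abbasi-Yadkori, M. Alizadeh, M. Ghavamzadeh. Feature and parameter selection in stochastic linear bandits. \emph{ICML}, 2022.
\bibitem{TGMP} M. Tullii, S. Gaucher, N. Merlis, V. Perchet. Improved algorithms for contextual dynamic pricing. \emph{NeurIPS}, 2024. arXiv:2406.11316.
\bibitem{WY} Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 2020.
\bibitem{XW22} J. Xu, Y.-X. Wang. Towards agnostic feature-based dynamic pricing: linear policies vs linear valuation with unknown noise. \emph{AISTATS}, 2022.
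\bibitem{XW24} J. Xu, Y.-X. Wang. Pricing with contextual elasticity and heteroscedastic valuation. arXiv:2312.15999.
\bibitem{XW26} J. Xu, Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
\end{thebibliography}}

\appendix
\section{Proof of Theorem~\ref{thm:sel}}\label{app:sel}
We state four lemmas about Algorithm~\ref{alg:est}, which are proved in Appendix~\ref{app:aux}. We call an event \emph{likely} if it fails with probability at most $Ce^{-L}$.

\begin{lemma}\label{lem:G}
For every model, $\sum_t\min\{\ell_t,\tau\}\le h^2$. In particular, at most $\Lambda$ rounds are irregular. For every set $\cT$ of regular rounds,
\[
\|G\|\le3,\qquad \|G\|_F\le h,\qquad \|G_s\|_F^2\le2\tau\ \text{ for all }s,
\]
and row $(t,a)$ of $G$ has squared norm at most $\ell_t(a)$. For the true model, $\sum_{t\in\cT}\|b_t\|^2\le4$.
\end{lemma}

\begin{lemma}\label{lem:pilot}
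It is likely that $\tau\sum_t\|c_t-\mu_t\|^2\le C\Lambda$ and $\sum_t\sum_{a\in\mathcal U_t}(c_t(a)-\mu_t(a))^2\le C\Lambda L$.
\end{lemma}

\begin{lemma}\label{lem:trunc}
For a fixed model, regular round $t$ and arm $a$, it is likely that $|\tilde f_t(a)-\E f_t(a)|^2\le C\sigma^2L\,\ell_t(a)$.
\end{lemma}

\begin{lemma}\label{lem:score}
Fix $m,m'$ and a set $\cT$ of rounds regular for both. Let $\cB=\sum_{t\in\cT}\|b_t^m\|^2$ and $\cB'=\sum_{t\in\cT}\|b_t^{m'}\|^2$. It is likely that
\[
\big|\Score(m,\cT)-\Score(m',\cT)-(\cB-\cB')\big|\le\tfrac12(\cB+\cB')+C\Lambda .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Apply Lemma~\ref{lem:pilot} once, Lemma~\ref{lem:trunc} to every $(m,t,a)$, and Lemma~\ref{lem:score} to $(m,m^*,\cT_t(m,m^*))$ for every $m$ and $t$. All the conclusions hold except with probability $CNT^2e^{-L}\le C/T$. The exceptional event contributes at most $C$ to the expectation, so we work outside it.

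By Lemmas~\ref{lem:G} and~\ref{lem:score}, the score of $m^*$ never exceeds that of another model by more than $6+C\Lambda$. This constant $C$ does not depend on $C_1$. So for $C_1$ large, $m^*$ is never removed. Conversely, any $m\in\cM_t$ has passed its comparison with $m^*$, and hence
\[
\sum_{s\in\cT_t(m,m^*)}\|b^m_s\|^2\le C\Lambda .
\]

Let $\mathrm{err}_s(m)\le1$ be the largest squared error that the algorithm would make outside $\mathcal U_s$ if $m_s=m$, or zero if no such arm exists. These arms satisfy $\ell_s(a)\le\ell_s/h$. At most $2\Lambda$ rounds are irregular for $m$ or $m^*$. So for $m\in\cM_t$, Lemmas~\ref{lem:G} and~\ref{lem:trunc} give
\[
\sum_{s\le t}\mathrm{err}_s(m)\le1+2\Lambda+\sum_{s\in\cT_t(m,m^*)}\Big(2\|b_s^m\|^2+\frac{C\sigma^2L\,\ell_s^m}{h}\Big)\le C\Lambda .
\]
Order the models by decreasing lifetime. While the $i$-th one survives, $|\cM_t|\ge i$. Therefore
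\[
\sum_t\frac1{|\cM_t|}\sum_{m\in\cM_t}\mathrm{err}_t(m)\le\sum_{i=1}^N\frac{C\Lambda}i\le C\Lambda L .
\]
The $t$-th term on the left is the conditional expectation of $\mathrm{err}_t(m_t)$. By Lemma~\ref{lem:pilot}, the arms of $\mathcal U_t$ contribute another $C\Lambda L$. Finally, $\Lambda L=\Gamma/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sel}]
The bound is trivial if $\gamma>1/2$. Otherwise, give each copy its own independent table of rewards. This does not change the law of the process, since the copy that plays is chosen before the reward is drawn. The rounds and active sets received by copy $k$ depend only on the tables and random choices of earlier copies. Conditionally on those, Proposition~\ref{prop:est} applies to copy $k$.

Say that copy $k$ \emph{fails} in a round if $\|\hat\mu-\mu\|_\infty>2^{-k-1}$. In expectation it fails at most $C4^k\Gamma/\rho_k$ times and queries at most $2\rho_kT$ times. If no copy before $k$ fails in a round, then $\cA^k$ contains an optimal arm, and all its arms have gap at most $4\cdot2^{-k}$.

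Charge each round to the first copy that fails or queries. An uncharged round costs at most $4\cdot2^{-\bar k}\le8\gamma$. The regret is thus at most
\[
8\gamma T+\sum_{k<\bar k}4\cdot2^{-k}\Big(2\rho_kT+\frac{C4^k\Gamma}{\rho_k}\Big)\le C\Big(\gamma T+\frac\Gamma\gamma\Big)\log T\le C\sqrt{\Gamma T}\log T.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
Here constants may depend on $B_\theta$. We may assume that $K^5d^4\le T^2$ and that $T$ is large, since otherwise the bound is trivial. We condition on the contexts.

\textbf{Smoothing.} Put $\tilde S_j(u)=\E S_j(u-\epsilon Z_1)$. Arm $a$ has mean
\[
\mu_t(a)=a\sum_jw_j\tilde S_j(a-x_t^\top\theta_j).
\]
The function $\tilde S_j$ is $S_j$ convolved with $\nu$ uniform densities on intervals of length $\epsilon/\nu$. Differentiation replaces one such convolution by $\nu/\epsilon$ times a finite difference. Hence $|\tilde S_j^{(i)}|\le(2\nu/\epsilon)^i$ for $i<\nu$, and $\tilde S_j^{(\nu-1)}$ is $(2\nu/\epsilon)^\nu$-Lipschitz.

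Cover $[-B_\theta,B_\theta+1]$ by at most $CA$ disjoint intervals $[u_0,u_0+\delta)$, with $\delta=\epsilon/12$. On each of them, the Taylor polynomial of degree $\nu-1$ has error at most
\[
(\nu/6)^\nu/\nu!\le(e/6)^\nu\le1/(2T).
\]
Its coefficients in the basis $((u-u_0)/\delta)^i$ are at most $(\nu/6)^i/i!\le e^{\nu/6}\le T$ in absolute value.

\textbf{Models.} Let $\cM$ consist of the $K$-tuples $(\vartheta_j)$ from a minimal $\epsilon/(4\nu T)$-net of the ball of radius $B_\theta$. Then $\log N\le CKd\log T$. For each segment $j$, each interval, and each $0\le i<\nu$, the model $(\vartheta_j)$ has the feature
\[
\frac a{\sqrt n}\Big(\frac{u-u_0}\delta\Big)^i\,\mathbf 1\{u_0\le u<u_0+\delta\},\qquad u=a-x_t^\top\vartheta_j .
\]
Here $n\le CKA\log T\le T$ is the number of features. Each feature vector has norm at most $1$. Replacing every $\theta_j$ by its nearest net point changes $\mu_t(a)$ by at most $1/(2T)$. The Taylor coefficients multiplied by $w_j\sqrt n$ form a vector of norm at most $nT\le T^2$. So Assumption~\ref{as:lin} holds. In \eqref{eq:par}, we get $h\le C\sqrt{KA}\log T$ and $L\le CKd\log T$.

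\textbf{Regret.} Playing arm $a$ earns at least $\mu_t(a)-\epsilon$ in expectation. Since demand is nonincreasing, $\mu_t(a)\ge aD(x_t,p)$ for every $p\ge a$. Rounding $p$ down to the grid gives $\max_a\mu_t(a)\ge\sup_p\pi(x_t,p)-\epsilon$. By Theorem~\ref{thm:sel},
\[
R_T\le2T/A+CK^{5/4}d\,A^{3/4}\sqrt T(\log T)^{5/2}.
\]
Substituting the value of $A$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Fix an integer $r\ge5$ with $2(r+1)/(7r-8)<2/7+\eta$. In this appendix and in the proofs of its lemmas, constants may depend on $r$, and $T\to\infty$. We treat $d=d_0=7r^2(r+1)$ and the smallest value of $K$. Larger values follow by adding zero coordinates and splitting segments. For an integer $\beta$, put
\[
b=\beta^r,\qquad q=24d\beta b,\qquad B=q^r,\qquad \epsilon=B^{-(r+1)},\qquad M=b^{r-2}/r .
\]
Choose the least $\beta$ with $T^2\le B^{7r-8}$. Then $T^2\asymp B^{7r-8}$, so it suffices to prove a lower bound of order $T\epsilon$.

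\textbf{Prices as digit vectors.} Write $z\in(\Z^r)^r$ as $r$ blocks $z_1,\dots,z_r\in\Z^r$, and set
\[
\iota(z)=\sum_{j=1}^rB^{r-j}\sum_{i=1}^rq^{i-1}z_{j,i},\qquad P(z)=\tfrac12+\epsilon\,\iota(z),\qquad \mathcal Z=\{z:\|z\|_\infty\le q/8\}.
\]
For $z\in\mathcal Z$ we have $|P(z)-1/2|\le1/(4B)$. If $z,z'\in\mathcal Z$ differ in block $j$, then
\begin{equation}\label{eq:sep}
|\iota(z)-\iota(z')|\ge B^{r-j}/2 .
\end{equation}
Indeed, their most significant differing digit has some weight $q^k\ge B^{r-j}$, and the lower digits contribute at most $q^k/2$. So $\iota$ is injective on $\mathcal Z$. The \emph{cell} of $z\in\mathcal Z$ is the open interval of length $\epsilon$ centered at $P(z)$. Distinct cells are disjoint.

\textbf{Spheres and tangent hyperplanes.} The squared norm takes at most $rb^2$ values on $\{1,\dots,b\}^r$. So there is a subset $\Sigma$ of at least $M$ points with the same norm. Let $\mathcal P=P(\Sigma^r)$. For $a\in\Sigma^r$, define
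\[
H_a=\{z\in(\Z^r)^r:\langle a_j,z_j\rangle=0\text{ for all }j\},
\]
and let $W_a$ be the union of the cells of $\mathcal Z\cap(a+H_a)$. The next lemma says that prices close to $\mathcal P$ rarely belong to $W_a$.

\begin{lemma}\label{lem:geo}
For large $T$, every $H_a$ has at least $B^{r-3}$ points with $\|z\|_\infty\le b$. If $a$ is uniform on $\Sigma^r$, then for every $p\in\R$,
\[
\PP(p\in W_a)\le B^5\big(\dist(p,\mathcal P)+\epsilon\big).
\]
\end{lemma}

\textbf{Instances.} The contexts are $x=X/(\beta\sqrt d)$, with $X$ uniform on $\{0,\dots,\beta-1\}^d$. Since $\beta^d\asymp B^{7r}$, the $T$ contexts are distinct with probability $1-o(1)$. Draw in turn:
\begin{itemize}
\item $a$ uniformly from $\Sigma^r$;
\item $g_1,\dots,g_d$ independently and uniformly from $\{z\in H_a:\|z\|_\infty\le b\}$;
\item independent uniform signs $s_v$, for $v\in\mathcal V=\{z\in H_a:\|z\|_\infty\le d\beta b\}$.
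\end{itemize}
Let $g(x)=\sum_iX_ig_i\in\mathcal V$. Let $\theta$ have coordinates $\beta\sqrt d\,\epsilon\,\iota(g_i)$, so that $x^\top\theta=\epsilon\,\iota(g(x))$. Since $|\iota(g_i)|\le2bB^r/q$, we have $\|\theta\|\le1/(12B)$. Define the $1$-Lipschitz function
\[
\Psi(u)=\sum_{v\in\mathcal V}s_v\big(\epsilon/2-|u-P(a+v)|\big)_+ .
\]
In $p\mapsto\Psi(p-x^\top\theta)$, the sign $s_v$ occupies the cell of $a+v+g(x)\in\mathcal Z\cap(a+H_a)$. So this function vanishes outside $W_a$, and it equals $s_{-g(x)}\epsilon/2$ at $P(a)$.

Let $I=[0.4,0.6]$. It contains every $W_a$ for large $T$.

\begin{lemma}\label{lem:real}
In each of the cases (a) and (b), for large $T$, there are a constant $\kappa\in(0,1)$ and admissible instances as follows.
\begin{enumerate}
\item[(i)] A null instance has a demand $D_0$ with $pD_0(x,p)=\frac14-\frac1{10}\dist(p,\mathcal P)$ on $I$.
\item[(ii)] For each $(a,g,s)$, an alternative instance has a demand equal to $D_0(x,p)+\kappa\Psi(p-x^\top\theta)$ on $I$, and within $CT^{-2}$ of $D_0(x,p)$ at the other allowed prices.
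\end{enumerate}
In all of them, the allowed prices outside $I$ have revenue at most $1/4$.
\end{lemma}

Fix a policy and a sequence of distinct contexts. Let $Q$ be the number of rounds with $p_t\in W_a$, and let $Q_0=\lceil110B^5T\epsilon\rceil=o(T)$. Let $\PP_0$ and $\PP_1$ be the joint laws of $(a,g,s)$ and the observations under the null and the alternative.

\begin{lemma}\label{lem:info}
$\PP_1(Q\ge Q_0)\le\PP_0(Q\ge Q_0)+o(1)$, uniformly over policies and sequences of distinct contexts.
\end{lemma}

Suppose the regret under the null is at most $T\epsilon$. Under $\PP_0$ the prices are independent of $a$, so Lemmas~\ref{lem:geo} and~\ref{lem:real} give $\E_0Q\le11B^5T\epsilon$. Markov's inequality and Lemma~\ref{lem:info} then give $\E_1Q\le Q_0+T/10+o(T)\le T/4$.

Under the alternative, every price outside $W_a$ has revenue at most $1/4$. When $s_{-g(x_t)}=1$, the price $P(a)$ has revenue at least $1/4+\kappa\epsilon/5$. This happens in $T/2$ rounds on average. So the average regret under the alternative is at least
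\[
\frac{\kappa\epsilon}5\Big(\frac T2-\E_1Q\Big)\ge\frac{\kappa T\epsilon}{20}.
\]
Thus, for every sequence of distinct contexts, the null regret and the average alternative regret sum to at least $\kappa T\epsilon/20$. Averaging over the contexts, some instance has regret at least $\kappa T\epsilon/50$.\qed

\section{Proof of Auxiliary Lemmas}\label{app:aux}
We use two published inequalities.

\textbf{Freedman's inequality} (see \cite[Theorem 1]{BLLRS}). Let $X_s$ be martingale differences with $|X_s|\le\alpha$ and total conditional variance $V$. For a fixed $0<\lambda\le1/\alpha$, with probability at least $1-2e^{-L}$, we have $|\sum X_s|\le\lambda V+L/\lambda$. If $V\le v$ almost surely, optimizing $\lambda$ gives $|\sum X_s|\le2\sqrt{vL}+\alpha L$.

\textbf{Degenerate U-statistics} (\cite{GLZ}; \cite[Theorem 3.4]{HR}). Let $\zeta_s$ be independent, and let $U=\sum_{s'<s}k_{ss'}(\zeta_s,\zeta_{s'})$, where each kernel has mean zero in each argument. Suppose that $\sum\E k_{ss'}^2\le\alpha_1^2$ and $|k_{ss'}|\le\alpha_3$. Suppose also that, for every $s$ and every value of $\zeta_s$, the conditional second moments of the terms involving $\zeta_s$ sum to at most $\alpha_2^2$. Then for $L\ge1$ it is likely that
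\[
|U|\le C(\alpha_1L+\alpha_2L^{3/2}+\alpha_3L^2).
\]
Here we have bounded the operator-norm parameter of these papers by $\alpha_1$.

For Algorithm~\ref{alg:est}, write $\zeta_t=Y_t-\mu_t$. The conditional law of $Y_t$ given the past is deterministic, and
\begin{equation}\label{eq:noise}
\E\zeta_t\zeta_t^\top\preceq\E Y_tY_t^\top\preceq\sigma^2I,\qquad\|\zeta_t\|_1\le2\sigma^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:G}}
Since $\omega_t\ell_t=\min\{\ell_t,\tau\}\le1$,
\[
\log\frac{\det V_{t+1}}{\det V_t}\ge\log(1+\omega_t\ell_t)\ge\frac{\omega_t\ell_t}2 .
\]
The left sides sum to at most $n\log(1+T^6)\le h^2/2$. This proves the first claim. The second follows from $h^2/\tau=\Lambda$. As $\sum_{s<t}\omega_s^2\Phi_s^\top\Phi_s\preceq V_t$, row $(t,a)$ of $G$ has squared norm at most $\ell_t(a)$. Summing over rows gives $\|G\|_F\le h$.

In a regular round, $\omega_t=1$ and $\Omega_t:=I+\Phi_tV_t^{-1}\Phi_t^\top\preceq2I$. By the Woodbury identity,
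\[
V_t^{-1}-V_{t+1}^{-1}=V_t^{-1}\Phi_t^\top\Omega_t^{-1}\Phi_tV_t^{-1}\succeq\tfrac12V_t^{-1}\Phi_t^\top\Phi_tV_t^{-1}.
\]
The matrices $V_t^{-1}$ are nonincreasing in all rounds. Summing over $t\in\cT$ with $t>s$ therefore gives $\|G_s\|_F^2\le2\omega_s^2\ell_s\le2\tau$.

For any vectors $u_t$, let $F_t=\min_v\{T^{-4}\|v\|^2+\sum_{s<t}\omega_s\|u_s-\Phi_sv\|^2\}$. This is nondecreasing in $t$. For $t\in\cT$, completing the square gives $F_{t+1}-F_t=e^\top\Omega_t^{-1}e$, where $e=u_t-(Gu)_t$. Hence, for every $v$,
\[
\sum_{t\in\cT}\|u_t-(Gu)_t\|^2\le2\Big(T^{-4}\|v\|^2+\sum_s\|u_s-\Phi_sv\|^2\Big).
\]
Taking $v=0$ gives $\|G\|\le1+\sqrt2$. For the true model, taking $u=\mu$ and $v=v^*$ gives $\sum_\cT\|b_t\|^2\le2(1+A/T)\le4$.\qed

\subsection{Proof of Lemma~\ref{lem:pilot}}
The logarithm of the number of experts is at most $\log N+n\log(3T^3)\le L+h^2$. The square loss on $[0,1]$ is $\frac12$-exp-concave, so the pilot has regret at most $2(L+h^2)$ against every expert \cite[Section 3.3]{CL}. One expert is everywhere within $2/T$ of $\mu$.

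If arm $a$ is queried in round $t$ and gives reward $r_t$, put $X_t=(c_t(a)-r_t)^2-(\mu_t(a)-r_t)^2$. If there is no query, put $X_t=0$. Then $\sum X_t\le2(L+h^2)+4$. Given the past and $m_t$, the variable $X_t\in[-1,1]$ has mean
\[
\bar X_t=\sigma^{-2}\|c_t-\mu_t\|^2+\frac\rho{\lceil h\rceil}\sum_{a\in\mathcal U_t}(c_t(a)-\mu_t(a))^2
\]
and variance at most $4\bar X_t$. By Freedman's inequality with $\lambda=1/8$, it is likely that $\sum\bar X_t\le C(L+h^2)\le CAL^2$. Both claims follow, since $\tau\sigma^2AL^2=AhL\le\Lambda$ and $hAL^2/\rho=\Lambda L$.\qed

\subsection{Proof of Lemma~\ref{lem:trunc}}
The variables $X_s=(G_{ts}Y_s)(a)$ are independent. By Lemma~\ref{lem:G} and \eqref{eq:noise}, $\sum\E X_s^2\le v:=\sigma^2\ell_t(a)$. Clipping them at $\sqrt{v/L}$ changes the mean of their sum by at most $\sqrt{vL}$. By Freedman's inequality, the clipped sum is likely within $4\sqrt{vL}$ of its mean.\qed

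\subsection{Proof of Lemma~\ref{lem:score}}
For the model $m$, let $b=(b_t)_{t\in\cT}$ and $\Pi=G^\top G$. The realized error is
\[
\cE:=\sum_{t\in\cT}\|f_t-\mu_t\|^2=\|b+G\zeta\|^2=\cB+2\langle G^\top b,\zeta\rangle+U+V_0,
\]
where $U=\sum_{s\ne s'}\zeta_s^\top\Pi_{ss'}\zeta_{s'}$ and $V_0=\sum_s\|G_s\zeta_s\|^2$. By Lemma~\ref{lem:G}, the entries of $\Pi$ are at most $2\tau$ in absolute value, and its rows have norm at most $3\sqrt{2\tau}$. Also $\|\Pi_{ss}\|\le2\tau$ and $\|\Pi\|_F\le3h$. Each probabilistic bound below is likely, and uses \eqref{eq:noise}.

\emph{The linear term.} The sum $\langle G^\top b,\zeta\rangle$ has variance at most $9\sigma^2\cB$. Its terms are at most $2\sigma^2\|G^\top b\|_\infty\le2\sigma^2\sqrt{2\tau\cB}$. Since $\sigma^4\tau L^2=\Lambda$, Freedman's inequality gives
\[
2|\langle G^\top b,\zeta\rangle|\le C\sqrt{\cB\Lambda}\le\cB/4+C\Lambda .
\]

\emph{The off-diagonal term.} The U-statistic inequality applies with $\alpha_1=C\sigma^2h$, $\alpha_2=C\sigma^3\sqrt\tau$ and $\alpha_3=C\sigma^4\tau$. It gives $|U|\le C\Lambda$.

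\emph{The diagonal term.} The terms of $V_0$ are independent and lie in $[0,8\sigma^4\tau]$, and $\E V_0\le\sigma^2h^2$. Freedman's inequality gives $V_0\le2\sigma^2h^2+C\Lambda\le Ch\Lambda$.

\emph{The variance estimate.} The vector $e_s=\mu_s-c_s$ is predictable, and $\|e_s\|^2\le A\le\sigma^2$. We have
\[
\widehat V-V_0=2\sum_s\langle\Pi_{ss}e_s,\zeta_s\rangle+\sum_se_s^\top\Pi_{ss}e_s .
\]
The first sum is a martingale with increments at most $4\tau\sigma^3$ and total conditional variance at most $\sigma^4\|\Pi\|_F^2\le9\sigma^4h^2$. So its absolute value is at most $C\Lambda$. The second sum is nonnegative, and at most $2\tau\sum\|e_s\|^2\le C\Lambda$ by Lemma~\ref{lem:pilot}.

Together, these bounds give
\begin{equation}\label{eq:E}
|\cE-\widehat V-\cB|\le\cB/4+C\Lambda,\qquad\cE\le2\cB+Ch\Lambda .
\end{equation}
The same holds for $m'$, whose quantities we mark with a prime.

\emph{The losses.} Expanding the definition,
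\[
\Loss=\cE-\sum_\cT\|\mu_t\|^2+2\sum_\cT\langle f_t-[f_t]_h,\mu_t\rangle-2\sum_\cT\langle[f_t]_h,\zeta_t\rangle .
\]
The second term is common to both models. For $f\in\R$, $\mu\in[0,1]$ and $h\ge2$, we have $|f-[f]_h|\le(f-\mu)^2/h$, because $(|f|-1)^2\ge4(h-1)(|f|-h)$. So the third term is at most $2\cE/h$ in absolute value.

The martingale $\sum_\cT\langle[f_t]_h-[f_t']_h,\zeta_t\rangle$ has increments at most $4h\sigma^2$ and total conditional variance at most $2\sigma^2(\cE+\cE')$. Freedman's inequality with $\lambda=1/(4h\sigma^2)$ bounds it by $(\cE+\cE')/(2h)+4\Lambda$. Hence
\[
|\Loss-\Loss'-(\cE-\cE')|\le\frac3h(\cE+\cE')+8\Lambda\le\frac14(\cB+\cB')+C\Lambda,
\]
where the last step uses \eqref{eq:E} and $h\ge24$. Adding the first bound of \eqref{eq:E} for both models proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:geo}}
We have $(B/M)^r\asymp\beta^{3r^2}$ and $B^3\ge\beta^{3r^2+3r}$. So $2(B/M)^r\le B^3$ for large $T$.

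The form $\langle a_j,\cdot\rangle$ takes at most $rb^2$ values on $\{1,\dots,b\}^r$, so one of its level sets has at least $M$ points. Subtracting one of these points gives at least $M$ vectors in $[-b,b]^r$ orthogonal to $a_j$. Taking the product over blocks gives at least $M^r\ge B^{r-3}$ points.

For the second claim, we may assume that $p$ lies in the cell of some $z\in\mathcal Z$. Let $j$ be the first block with $z_j\notin\Sigma$, with $j=r+1$ if there is none. By \eqref{eq:sep} if $j\le r$, and trivially otherwise,
\[
\dist(p,\mathcal P)+\epsilon\ge\epsilon B^{r-j}/2=B^{-j-1}/2 .
\]
If $p\in W_a$, then $z-a\in H_a$. For $i<j$ this gives $\|z_i-a_i\|^2=\|z_i\|^2-\|a_i\|^2=0$. So the first $j-1$ blocks of $a$ must equal those of $z$, and
\[
\PP(p\in W_a)\le M^{1-j}\le(B/M)^rB^{1-j}\le B^5\cdot B^{-j-1}/2 .
\]
Combining the two displays proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:real}}
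On $I$, let $D_*(p)=(\frac14-\frac1{10}\dist(p,\mathcal P))/p$. For large $T$, its slope lies in $[-2,-0.4]$ almost everywhere. Its values at the ends of $I$ are $0.6+o(1)$ and $0.4+o(1)$. Extend it on both sides with slope $-3/4$ until it reaches $1$ and $0$, and keep it constant beyond. Then $pD_*(p)\le0.24+o(1)$ for all real $p\notin I$.

We choose a reference survival function $S_\circ$. In case (a), it is that of the uniform law on $[-1,2]$. In case (b), it has a fixed $C^\infty$ density supported in $[0,1]$, bounded by $2$ and equal to $1$ on $[0.3,0.7]$. Both cases use the following two segments.
\begin{itemize}
\item The \emph{public} segment has weight $9/10$, slope $0$ and survival function $(10D_*-S_\circ)/9$. In case (a) this formula is used only on $[0,1]$, where its values lie in $(0,1)$. It is extended with slope $-1$ until it reaches $0$ and $1$.
\item The \emph{hidden} segment has weight $4\kappa$, slope $\theta$ and survival function $S_\circ+\Psi/4$. This is nonincreasing, since $S_\circ$ has slope at most $-1/3$ on the support of $\Psi$.
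\end{itemize}
All other segments have survival function $S_\circ$. These three survival functions are $3$-Lipschitz, and their laws are supported in $[-1,2]$.

\emph{Case (a).} Take $4\kappa=1/20$, and add one segment with weight $1/20$ and slope $-\theta$. For $p\in[0,1]$,
\[
S_\circ(p-x^\top\theta)+S_\circ(p+x^\top\theta)=2S_\circ(p).
\]
So the demand is exactly $D_*(p)+\kappa\Psi(p-x^\top\theta)$. The null instance is obtained with $\theta=0$ and $\Psi=0$.

\emph{Case (b).} Let $\Theta=\{-4r,\dots,4r\}^d/(4rB)$ and $K_0=|\Theta|+2$. The null instance consists of the public segment and, for each $\vartheta\in\Theta$, a segment with slope $\vartheta$ and weight $1/(10|\Theta|)$. The grid is symmetric and $S_\circ$ is affine near $I$, so $D_0=D_*$ on $I$. Elsewhere $D_0=D_*+O(1/B)$.

Let $\lambda_\vartheta(\theta)$ be the tensor-product Lagrange interpolation weights of the grid $\Theta$ at $\theta\in[-1/B,1/B]^d$. They are bounded by a constant, and they reproduce all polynomials of degree at most $8r$. In particular they sum to $1$. By Taylor's formula, uniformly in $p$ and $\|x\|\le1$,
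\[
S_\circ(p-x^\top\theta)-\sum_{\vartheta\in\Theta}\lambda_\vartheta(\theta)S_\circ(p-x^\top\vartheta)=O(B^{-8r})=O(T^{-2}),
\]
and the left side vanishes for $p\in I$.

To form the alternative, add the hidden segment, and change the weight of segment $\vartheta$ to $1/(10|\Theta|)-4\kappa\lambda_\vartheta(\theta)$. For a small enough constant $\kappa$, the weights are nonnegative, and they sum to $1$. This proves (ii). Finally, all valuations are bounded, so the revenue outside $I$ is at most $0.24+o(1)$ in every instance.\qed

\subsection{Proof of Lemma~\ref{lem:info}}
Replacing the alternative demand by $D_0+\kappa\Psi(p-x^\top\theta)$ at all prices changes $\PP_1$ by $O(1/T)$ in total variation, so we make this replacement. For each $a$, we also modify the policy to post price $0$ after its $Q_0$-th visit to $W_a$. This does not change the probability of $\{Q\ge Q_0\}$.

Fix $(a,g)$. Let $\PP_{a,g}$ be the law of the observations under the alternative, averaged over the signs. In a visit, $p_t$ lies in the cell of some $z_t\in\mathcal Z$. We give this visit the label $v_t=z_t-a-g(x_t)$. Its purchase probability is $D_t+\delta_ts_{v_t}$, where $D_t=D_0(x_t,p_t)\in[0.39,0.61]$ and $0\le\delta_t\le\epsilon$. We set $\delta_t=0$ if $v_t\notin\mathcal V$. The likelihood ratio of this observation against the null is $1+s_{v_t}\chi_t$, with
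\[
\chi_t=\frac{\delta_t(o_t-D_t)}{D_t(1-D_t)},\qquad|\chi_t|\le3\epsilon .
\]
Rounds that are not visits have likelihood ratio $1$. So the signs stay independent given the past, and the posterior mean of $s_{v_t}$ is
\[
\bar s_t=\tanh\Big(\sum_{u<t:\,v_u=v_t}\operatorname{artanh}\chi_u\Big).
\]
The chain rule gives
\[
\mathrm{KL}\big(\PP_0(\cdot\mid a)\,\|\,\PP_{a,g}\big)\le C\epsilon^2\,\E_0\Big[\sum_{\text{visits }t}\bar s_t^2\Bigm|a,g\Big].
\]

Under the null, the $\chi_t$ are martingale differences. There are at most $B^r\le T$ labels in $\mathcal V$. By Azuma's inequality and a union bound, with probability at least $1-2T^{-2}$, for every label and every $k\le T$, the sum of its first $k$ values of $\chi$ is at most $C\epsilon\sqrt{k\log T}$ in absolute value. Replacing $\chi$ by $\operatorname{artanh}\chi$ changes this sum by at most $Ck\epsilon^3\le C\epsilon\sqrt k$, because $T\le\epsilon^{-4}$.

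On this event, $\bar s_t^2$ is at most $C\epsilon^2\log T$ times the number of earlier visits with the same label. Writing $\mathrm{Col}$ for the number of pairs of visits with equal labels, we obtain
\[
\mathrm{KL}\big(\PP_0(\cdot\mid a)\,\|\,\PP_{a,g}\big)\le C\epsilon^4\log T\;\E_0[\mathrm{Col}\mid a,g]+o(1).
\]

Under the null, given $a$, the prices are independent of $g$. Two visits $t\ne u$ have equal labels only if $g(x_t)-g(x_u)=z_t-z_u$. Their contexts differ in some coordinate $i$. Given the other vectors $g_j$, at most one value of $g_i$ solves this equation. By Lemma~\ref{lem:geo}, $\E_0[\mathrm{Col}]\le Q_0^2B^{3-r}$. The divergence, averaged over $(a,g)$, is therefore at most
\[
C\epsilon^4(B^5T\epsilon)^2B^{3-r}\log T+o(1)=CT^2B^{7-7r}\log T+o(1)\le\frac{C\log T}B+o(1)=o(1).
\]
Pinsker's and Jensen's inequalities complete the proof.\qed

\end{document}
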